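# Generalization under Wasserstein Stability: Tail Bounds for One Run on One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized learning algorithm is $\gamma$-Wasserstein stable if its outputs on any two neighboring datasets can be coupled to lie within distance $\gamma$. This is known to bound the expected generalization gap by $\gamma$. We determine the exponent of $\gamma$ in the gap of a single run on $n$ samples. In a general metric space, the gap is $O(\sqrt{(\gamma+1/n)\log(1/\delta)})$ with probability $1-\delta$, and we construct an algorithm that attains this bound. The Feldman–Vondrák rate therefore fails. In Euclidean space of any dimension it is nearly restored: the gap is $O(\gamma^{1-o(1)}\log(1/\delta)+\sqrt{\log(1/\delta)/n})$. The lower bound and the Euclidean bound are new even for independent samples. We prove them for overlapping windows of i.i.d. noise, and apply the upper bounds to stable linear systems whose noise has only a first moment.

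## 1 Introduction

Algorithmic stability explains generalization without reference to the size of the hypothesis class (Bousquet and Elisseeff, 2002). It is widely applied to stochastic optimizers and samplers, whose output is random even when the data are fixed. A user typically runs such a method once and keeps the result. What matters is the generalization gap of that one output.

For deterministic algorithms the theory is complete. Following Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026a) bounded the gap of a $\gamma$-uniformly stable algorithm by $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$. This is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

These bounds carry over to a randomized algorithm when *one random seed serves all datasets at once*. Many analyses of nonconvex and heavy-tailed methods supply less. They show that the output laws on neighboring datasets are close in Wasserstein distance, through a coupling that depends on the pair (Raginsky et al., 2016, 2017; Farghly and Rebeschini, 2021; Raj et al., 2023; Zhu et al., 2023). Such couplings need not come from a common seed, and the resulting guarantees hold in expectation. To our knowledge, the following question has been open: *does one run of a Wasserstein-stable algorithm generalize as well as a deterministic stable algorithm?*

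We answer it for (i) bounded Lipschitz losses, (ii) arbitrary output laws, (iii) unrestricted dimension, and (iv) data from one trajectory. The first condition is what turns Wasserstein stability into stability of the loss. The second and third isolate what stability gives by itself, without privacy or uniform convergence. The fourth includes independent samples.

**Contributions.** The answer depends on the geometry of the hypothesis space.

In general it is negative. We give a Wasserstein-stable algorithm for absolute-loss regression whose expected gap is zero and whose expected absolute gap is of order $\sqrt\gamma$. We match its tail with an upper bound.

In Euclidean space it is positive, up to a subpolynomial factor. At $\gamma=n^{-1/2}$ and fixed confidence, the worst-case gap is $n^{-1/2+o(1)}$ under the Euclidean norm and of order $n^{-1/4}$ under the maximum norm. The Euclidean bound fails for every $r$-norm with $r>2$.

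To pass from independent samples to a trajectory, we adopt the device that Yang and Shin (2026) use for system identification. They stack the driving noise and sort the stacks by residue class, which yields exact independence. We observe that a single class determines the entire trajectory, apart from boundary terms. The device therefore applies to a hypothesis that depends on all the data. Within a class, the Euclidean bound rests on a dimension-free decomposition of increments of Lipschitz maps (Lemma 4).

**Related Work.** Raginsky et al. (2016) bounded the expected gap under Wasserstein stability. The loss averaged over the output is uniformly stable, so the deterministic theory also controls the conditional mean of the gap given the data. It does not control the fluctuation between runs.

Elisseeff et al. (2005), Feldman and Vondrák (2019), and Yuan and Li (2023) treat randomized algorithms whose runs on neighboring datasets share a seed. Other single-run bounds constrain the output densities, as in differential privacy (Bassily et al., 2016) or Hamiltonian algorithms (Maurer, 2024). Wasserstein stability allows neighboring output laws to be mutually singular.

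Splitting a finitely dependent sum by residues goes back to Hoeffding (1963). The blocking of Yu (1994) requires mixing, which linear systems with discrete noise can lack (Andrews, 1984).

The list below compares the bounds for a gap $\Gamma$ on an i.i.d. sample $S$, with $q=\log(1/\delta)$.

- Raginsky et al. (2016): Wasserstein stable; $|\mathbb E\Gamma|\le\gamma$.
- Feldman and Vondrák (2018): deterministic; $|\Gamma|=O(\sqrt{(\gamma+1/n)q})$.
- Bousquet et al. (2020): deterministic; $|\Gamma|=O(\gamma q\log n+\sqrt{q/n})$.
- Nguyen-Cung and Nguyen (2026a): deterministic; $|\Gamma|=O(\gamma q+\sqrt{q/n})$. Under Wasserstein stability this applies to $\mathbb E[\Gamma\mid S]$.
- **This work**: Wasserstein stable; general metric; $|\Gamma|=O(\sqrt{(\gamma+1/n)q})$, which is tight.
- **This work**: Wasserstein stable; Euclidean; $|\Gamma|=O(\gamma^{1-o(1)}q+\sqrt{q/n})$.

**Organization.** Section 2 sets up the problem, and Section 3 reduces it to independent blocks. Section 4 states the bounds, Section 5 treats linear systems, and Section 6 lists what remains open. Appendices A–E contain the proofs.

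**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{L_q}$ for moment norms, and $\mathrm{Lip}$ for Lipschitz constants. The letters $c,C$ denote positive universal constants that may change between lines. For $p\in[1,\infty]$, $W_p(\mu,\mu')$ is the minimum of $\|\mathrm{dist}(h,h')\|_{L_p}$ over couplings of $\mu$ and $\mu'$.

## 2 Problem Formulation

Let $\{\xi_t\}_{t\in\mathbb Z}$ be i.i.d. and let $1\le k\le n$. The sample $S=(Z_1,\dots,Z_n)\in\mathcal Z^n$ is
$$Z_t=\varphi(\boldsymbol\xi_t),\qquad \boldsymbol\xi_t=(\xi_t,\xi_{t-1},\dots,\xi_{t-k+1}),\tag{1}$$
where $\varphi$ is measurable. Let $P$ be the law of $Z_t$.

An algorithm $A$ is a Markov kernel from $\mathcal Z^n$ to a complete separable metric space $(\mathcal H,\mathrm{dist})$. Given a measurable loss $\ell$ and an output $h\sim A(S)$, the generalization gap is
$$\Gamma=\int \ell(h,z)\,P(dz)-\frac1n\sum_{t=1}^n\ell(h,Z_t).\tag{2}$$
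We seek bounds that hold with high probability over both $S$ and $h$.

**Generality of the Formulation.** Independent data correspond to $k=1$. Larger $k$ covers moving averages and the input–output pairs of nonlinear systems with finite memory and i.i.d. inputs. Section 5 treats infinite memory. The algorithm may depend on the order of the samples, and it need not know $k$.

## 3 Unifying Lemmas for Gap Bounds

**Assumption 1.** For some $\gamma>0$ and $p\in[1,\infty]$, the following hold.

(a) **Bounded Lipschitz loss:** $0\le\ell\le1$, and $\ell(\cdot,z)$ is $1$-Lipschitz for every $z$.

(b) **Wasserstein stability:** $W_p(A(S),A(S'))\le\gamma$ whenever $S,S'\in\mathcal Z^n$ differ in one entry.

The constants in (a) can be arranged by rescaling the loss and the metric. In (b), a finite $p$ allows a heavy-tailed distance between the coupled outputs. For example, Gibbs posteriors with Lipschitz losses and a uniform log-Sobolev inequality satisfy (b) with $p=2$, by the argument of Raginsky et al. (2017).

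The first lemma removes the temporal dependence.

**Lemma 1 (Blocking).** Fix $\mathcal H$, $p$, and $q\in[1,\infty)$. Let $\epsilon_q(m,\gamma)$ be the supremum of $\|\Gamma\|_{L_q}$ over instances of Assumption 1 with at least $m$ i.i.d. samples from a finitely supported law. Then every instance of Assumption 1 with data (1) satisfies
$$\|\Gamma\|_{L_q}\le\epsilon_q\big(n/(2k),\,2k\gamma\big).$$

The stacks $\boldsymbol\xi_a,\boldsymbol\xi_{a+k},\dots$ are disjoint, and hence independent. They also leave no holes, so the algorithm can be regarded as taking them as its input. Each stack affects fewer than $2k$ samples.

Now consider i.i.d. data with finitely supported $P$. Draw a uniform index $I$ and a fresh point $\zeta\sim P$, independently of each other and of $S$. Let $S'$ be $S$ with $Z_I$ replaced by $\zeta$. Draw $(h,h')$ from an optimal coupling of $A(S)$ and $A(S')$, and put
$$D=\mathrm{dist}(h,h'),\qquad \nu=\frac1n\sum_{t=1}^n\delta_{Z_t}-P.\tag{3}$$
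Thus $\|D\|_{L_p}\le\gamma$, and $|\nu|$ has total mass at most $2$. A prime on a function of $(S,h)$ denotes its value at $(S',h')$.

**Lemma 2 (Replacement).** The point $\zeta$ is independent of $(S,h)$. For every bounded measurable $X$,
$$\mathbb E\int X(z,S,h)\,\nu(dz)=\mathbb E\big[X(\zeta,S',h')-X(\zeta,S,h)\big].\tag{4}$$

This is the replacement identity of Bousquet and Elisseeff (2002) with a general test function. We use it as in Stein's method for concentration (Chatterjee, 2007). It involves only one coupling at a time, which is all that Assumption 1 provides. Both lemmas are proved in Appendix A.

## 4 Generalization Bounds under Wasserstein Stability

We begin with arbitrary metric spaces.

**Theorem 1 (Upper Bound for General Metrics).** Suppose that Assumption 1 holds with data (1). If $p<\infty$, then
$$\|\Gamma\|_{L_{2p}}\le4\sqrt{pk(\gamma+1/n)}.\tag{5}$$
If $p=\infty$ and $\delta\in(0,1/e]$, then with probability at least $1-\delta$,
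$$|\Gamma|\le7\sqrt{k(\gamma+1/n)\log(1/\delta)}.\tag{6}$$

The short proof is in Appendix B. For $k=1$, (6) has the form obtained by Feldman and Vondrák (2018) for deterministic algorithms. There the square root on $\gamma$ was later removed. Here it is necessary.

**Theorem 2 (Matching Lower Bound).** Let $1\le k\le n$ and $0<\gamma\le1/k$. There is an instance of Assumption 1 with data (1), $p=\infty$, and $\mathcal H=[-1,1]^N$ under the maximum norm, such that
$$\mathbb E[\Gamma\mid S]=0,\qquad \mathbb E|\Gamma|\ge c\sqrt{k\gamma}.$$
If also $\gamma\ge1/n$, then
$$\mathbb P\Big[\Gamma\ge c\sqrt{k\gamma\log(1/\delta)}\Big]\ge\delta$$
for every $\delta\in(0,c]$ with $k\gamma\log(1/\delta)\le1/4$.

When $\gamma<1/n$, (6) is already of the order of the usual sampling error.

The construction is in Appendix C. One hidden scalar $w$, of variance about $k\gamma$, tilts all predictions toward or away from the training labels. When a label changes, the coupling leaves its prediction unchanged and moves $w$ instead. The required movement is proportional to the variance of $w$, while the gap is proportional to its standard deviation.

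**Sketch of the Euclidean argument.** Take $k=1$. For a smooth loss, moving $h$ to $h'$ changes the gap by at most about $\gamma\|\int\nabla\ell\,d\nu\|$. We can improve on Theorem 1 if the gradient also generalizes. The gradient is a vector-valued Lipschitz map, and such maps have no dimension-free smoothing (Tsar'kov, 2005). So the argument cannot simply be repeated.

Instead, let $g$ be the largest root-mean-square gap of any bounded Lipschitz vector feature $u_z(h)$. Its squared gap is a double integral of $\langle u_a,u_b\rangle$, and (4) can be applied in either variable. Lemma 4 splits $\langle u_a(h),u_b(h')-u_b(h)\rangle$ into two main parts. The first is the increment of a scalar function, and it cancels between the two applications of (4). The second is linear in $h'-h$, and its coefficient is again a Lipschitz vector feature. This gives
$$g^2\le\gamma^{1-o(1)}(g+\gamma)+C/n.$$
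Running the argument under an exponential tilt gives the tail bound.

**Main Result.** Define
$$\Lambda=8^{\sqrt{\log_2(1/\gamma)}},$$
which is $\gamma^{-o(1)}$ as $\gamma\to0$.

**Theorem 3 (Euclidean Hypotheses).** Suppose that Assumption 1 holds with data (1), $\mathcal H=\mathbb R^d$, and $\gamma\le1/2$.

(a) If $p=2$, then $\|\Gamma\|_{L_2}\le C\big(k\gamma\Lambda+\sqrt{k/n}\big)$.

(b) If $p=\infty$ and $\delta\in(0,1/e]$, then with probability at least $1-\delta$,
$$|\Gamma|\le Ck\gamma\log(1/\gamma)\big(\Lambda+\log(1/\delta)\big)+C\sqrt{\frac{k\log(1/\delta)}n}.\tag{7}$$
The factor $\log(1/\gamma)$ can be dropped if each $\ell(\cdot,z)$ has a $1$-Lipschitz gradient.

The proof is in Appendix D. No convexity is needed, and the constants do not depend on $d$. Subsets of $\mathbb R^d$ are covered by extending the loss.

**Remark 1.** The exponent $1$ of $\gamma$ is optimal. Let $P$ be uniform on a set of size $2n$. Output $(\gamma/\sqrt2)e_S$, where the coordinates of $\mathbb R^d$ are indexed by datasets. Let $\ell(h,z)$ be the largest coordinate of $h$ among datasets containing $z$, clipped to $[0,1]$. Assumption 1 holds, and $|\Gamma|\ge\gamma/(2\sqrt2)$.

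**Remark 2.** In Theorem 2, each elementary coupling moves at most $n$ coordinates. The same algorithm is therefore $\gamma_r$-stable in the $r$-norm, with $\gamma_r=\gamma n^{1/r}$. Taking $k=1$ and $\gamma_r=n^{-1/2}$ gives $\mathbb E|\Gamma|\ge cn^{-1/4-1/(2r)}$. Hence Theorem 3 is false in the $r$-norm for every $r>2$.

## 5 Special Case: Linear Systems with Heavy-Tailed Noise

Consider the stationary solution of
$$x_t=\Theta x_{t-1}+\Psi\xi_t,\qquad Z_t=(x_{t-1},x_t),\tag{8}$$
with i.i.d. noise, and define $\Gamma$ by (2).

**Assumption 2.** For some $L,\sigma,B>0$ and $\alpha\in(0,1)$, the following hold.

(a) **Stable dynamics:** $\|\Theta^t\|\le L\alpha^t$ for all $t\ge0$.

(b) **First moment:** $\mathbb E\|\Psi\xi_t\|\le\sigma$.

(c) **Continuity in the data:** $\ell(h,\cdot)$ is $B$-Lipschitz, and $W_1(A(S),A(\tilde S))\le B\sum_t\|Z_t-\tilde Z_t\|$ for all $S,\tilde S$.

Condition (c) lets us discard old noise. Its constant enters only through a logarithm.

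**Theorem 4.** Suppose that Assumption 1 holds with $p=\infty$ and that Assumption 2 holds. Let $\delta\in(0,1/e]$, and suppose that
$$k:=1+\left\lceil\log_{1/\alpha}\max\left\{1,\frac{8B\sigma Ln^2}{(1-\alpha)\delta}\right\}\right\rceil\le n.$$
Then, for data (8), bound (6) holds with probability at least $1-2\delta$ after $1/n$ is added to its right side. The same is true of (7) when $\mathcal H=\mathbb R^d$ and $\gamma\le1/2$.

The proof is in Appendix E. The noise may be discrete, rank deficient, or of infinite variance. No mixing coefficient is involved.

## 6 Conclusion

For a single run of a Wasserstein-stable algorithm, the exponent of $\gamma$ in the worst-case gap is $1/2$ in general metric spaces and $1$ in Euclidean spaces. Stacking and blocking the noise gives both results for a single trajectory.

Two refinements remain open. We do not know how far the factor $\Lambda$ can be reduced. Theorem 3 also gives no improvement for $p<2$, and only a second-moment bound for $2<p<\infty$.

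## References

- D. W. K. Andrews. Non-strong mixing autoregressive processes. *J. Appl. Probab.*, 1984.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- A. Elisseeff, T. Evgeniou, M. Pontil. Stability of randomized learning algorithms. *JMLR*, 2005.
- T. Farghly, P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.
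- V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Ilmanen. The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54, 1993.
- B. Kirchheim, J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris*, 2001.
- A. Maurer. Generalization of Hamiltonian algorithms. *NeurIPS*, 2024.
- T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.
- M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*, 2016.
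- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.
- A. Raj, L. Zhu, M. Gürbüzbalaban, U. Şimşekli. Algorithmic stability of heavy-tailed SGD with general loss functions. *ICML*, 2023.
- I. G. Tsar'kov. Smoothing of Hilbert-valued uniformly continuous maps. *Izv. Math.*, 2005.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- X. Yang, S. Shin. Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory. arXiv:2610.00637, 2026.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.
- X.-T. Yuan, P. Li. $L_2$-uniform stability of randomized learning algorithms: Sharper generalization bounds and confidence boosting. *NeurIPS*, 2023.
- L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. *NeurIPS*, 2023.

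## A Proofs of Lemmas 1 and 2

### A.1 Removing the finite support condition

Consider an instance with $m$ i.i.d. samples from an arbitrary law $P$. Draw $Y_1,\dots,Y_N$ i.i.d. from $P$, and form $S$ by choosing $m$ independent uniform indices. Given $Y_1,\dots,Y_N$, this is an instance whose law is their empirical measure $P_N$. Its gap $\Gamma_N$ therefore satisfies $\|\Gamma_N\|_{L_q}\le\epsilon_q(m,\gamma)$.

As $N\to\infty$, the indices are distinct with probability tending to one. Given distinct indices, $(S,h)$ has its original law and is independent of the other $N-m$ points. Thus $\int\ell(h,z)(P_N-P)(dz)\to0$ in probability. All gaps are bounded, so $\|\Gamma_N\|_{L_q}\to\|\Gamma\|_{L_q}$. Hence the bound $\epsilon_q$ applies to arbitrary laws.

### A.2 Splitting by residue class

For $a=1,\dots,k$, let $I_a=\{a,a+k,\dots\}\cap\{1,\dots,n\}$. Then $|I_a|\ge\lfloor n/k\rfloor\ge n/(2k)$, and
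$$\Gamma=\sum_{a=1}^k\frac{|I_a|}{n}\Gamma_a,\qquad \Gamma_a=\int\ell(h,z)P(dz)-\frac1{|I_a|}\sum_{t\in I_a}\ell(h,\varphi(\boldsymbol\xi_t)).$$

Fix $a$ and condition on all noise variables outside the stacks $\{\boldsymbol\xi_t\}_{t\in I_a}$. These stacks remain i.i.d., and they now determine $S$. Replacing one stack changes at most $2k-1$ entries of $S$. By the triangle inequality for $W_p$, the algorithm that maps the stacks to $A(S)$ is $2k\gamma$-stable.

Its gap for the loss $\ell(h,\varphi(\cdot))$ is $\Gamma_a$. So $\|\Gamma_a\|_{L_q}\le\epsilon_q(n/(2k),2k\gamma)$, and Minkowski's inequality proves Lemma 1. $\square$

### A.3 The replacement identity

Given $(S,I,\zeta)$, the output $h$ has law $A(S)$. So $\zeta$ is independent of $(S,h)$, and $\mathbb EX(\zeta,S,h)=\mathbb E\int X(z,S,h)P(dz)$.

Given the same variables, $h'$ has law $A(S')$. Also, $(\zeta,S')$ has the law of $(Z_I,S)$. Therefore $\mathbb EX(\zeta,S',h')=\mathbb E\frac1n\sum_tX(Z_t,S,h)$. Subtracting proves Lemma 2. $\square$

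## B Proof of Theorem 1

Work first in the setting of (3). Let $\Phi=\int\ell(h,z)\nu(dz)=-\Gamma$. Then $|\Phi|\le1$ and $|\Phi'-\Phi|\le2D+1/n$, and $\Phi'$ has the law of $\Phi$.

Put $q=2p$ and $\psi(x)=|x|^{q-2}x$. Identity (4) with $X=\psi(\Phi)\ell(h,z)$ gives
$$\begin{aligned}\mathbb E|\Phi|^q&\le\mathbb E|\psi(\Phi')-\psi(\Phi)|+\mathbb E\big[|\Phi|^{q-1}D\big]\\&\le(q-1)\,\mathbb E\big[(|\Phi|^{q-2}+|\Phi'|^{q-2})(2D+1/n)\big]+\mathbb E\big[|\Phi|^{q-2}D\big].\end{aligned}$$
Since $1/p+(q-2)/q=1$, Hölder's inequality yields
$$\|\Phi\|_{L_q}^2\le2(q-1)(2\gamma+1/n)+\gamma\le8p(\gamma+1/n).$$
Lemma 1 now gives (5). For (6), use $W_p\le W_\infty$ with $p=\log(1/\delta)$, Markov's inequality, and $4\sqrt e\le7$. $\square$

## C Proof of Theorem 2

### C.1 Coupling linear tilts

**Proposition 1.** Let $\pi$ be a positive continuous density with mean zero on $[-R,R]$. Suppose that $m(y):=\int_y^Rs\,\pi(s)\,ds\le\kappa\pi(y)$ for all $y$. For $|\theta|\le1/(2R)$, let $\pi_\theta(y)=(1+\theta y)\pi(y)$. Then
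$$W_\infty(\pi_\theta,\pi_{\theta'})\le2\kappa|\theta-\theta'|.$$

*Proof.* The distribution function of $\pi_\theta$ is that of $\pi$ minus $\theta m$, and $m\ge0$. By implicit differentiation, each quantile $y_\theta$ satisfies $\partial_\theta y_\theta=m(y_\theta)/\pi_\theta(y_\theta)\in[0,2\kappa]$. Use the quantile coupling. $\square$

We need two cases. The uniform density on $[-1,1]$ satisfies the hypothesis with $\kappa=1/2$. The density proportional to $e^{-y^2/(2\tau^2)}$ on $[-1/2,1/2]$ has $m(y)=\tau^2(\pi(y)-\pi(1/2))$, so it satisfies the hypothesis with $\kappa=\tau^2$.

### C.2 The instance

Let $N=4(n+k)^2$ and $\tau^2=k\gamma/4$. Each $\xi_t$ is uniform on $\{1,\dots,N\}\times\{\pm1\}$. Let $Z_t=(X_t,Y_t)$ be the entry of $\boldsymbol\xi_t$ with the smallest first coordinate, with ties broken by recency.

Use the loss $\ell(h,(x,y))=|h_x-y|/2=(1-yh_x)/2$. Every hypothesis has risk $1/2$, so
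$$\Gamma=\frac1{2n}\sum_tY_th_{X_t}.$$

Given a dataset, let $b_x$ be $\frac1k\sum_{t:X_t=x}Y_t$ clipped to $[-1,1]$. The algorithm draws $w$ from the truncated Gaussian density $\pi$ above. Given $w$, it draws the coordinates $h_x$ independently, with densities $(1+wb_xu)/2$ for $u\in[-1,1]$. Since $\mathbb E[h_x\mid w,S]=wb_x/3$ and $\mathbb Ew=0$, we have $\mathbb E[\Gamma\mid S]=0$.

### C.3 Verifying stability

Suppose that $b$ and $b'$ differ only at $x_0$, and by at most $1/k$. Under both, $h_{x_0}$ is uniform on $[-1,1]$ because $\mathbb Ew=0$. Give it the same value $u$ in both runs.

The conditional densities of $w$ are then $\pi_{b_{x_0}u}$ and $\pi_{b'_{x_0}u}$. Proposition 1 couples them so that $|w-w'|\le2\tau^2/k$. Given $w$ and $w'$, it also couples each remaining coordinate, independently, so that
$$|h_x-h'_x|\le|b_x|\,|w-w'|\le2\tau^2/k.$$
Only coordinates with $b_x\ne0$ move.

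Replacing a sample is a deletion followed by an insertion, which makes two such changes. Hence $W_\infty\le4\tau^2/k=\gamma$.

### C.4 Lower bound on the gap

With probability at least $7/8$, the $n+k-1$ noise variables involved have distinct first coordinates. Condition on this event, under which their ranks are uniformly random.

We have $Z_{t+1}\ne Z_t$ exactly when the minimum over the union of the two windows lies at one of its ends. This has probability $2/(k+1)$. So the expected number of distinct samples is at most $1+2(n-1)/(k+1)\le3n/k$.

Let $\mathcal E$ be the event that the first coordinates are distinct and there are at most $6n/k$ distinct samples. Markov's inequality gives $\mathbb P[\mathcal E]\ge7/16$.

On $\mathcal E$, the multiplicities $m_x=|\{t:X_t=x\}|$ satisfy $m_x\le k$ and $|b_x|=m_x/k$. By the Cauchy–Schwarz inequality, $nk/6\le\sum_xm_x^2\le nk$. Given $w$ and a noise sequence in $\mathcal E$, the gap therefore has mean $aw$ and variance at most $k/(4n)$, where
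$$a=\frac{\sum_xm_x^2}{6nk}\ge\frac1{36}.$$
Since $\tau\le1/2$, Jensen's inequality gives $\mathbb E|\Gamma|\ge\frac7{16\cdot36}\mathbb E|w|\ge c\tau$.

Now let $\gamma\ge1/n$, so that the conditional variance is at most $\tau^2$. Let $\lambda=\sqrt{\log(1/\delta)}$, with $\delta$ small enough that $\lambda\ge102$. The condition $k\gamma\lambda^2\le1/4$ gives $(\lambda+1)\tau\le1/2$. Hence
$$\mathbb P[w\ge\lambda\tau]\ge\tfrac13e^{-(\lambda+1)^2/2}.$$
On $\mathcal E\cap\{w\ge\lambda\tau\}$, Chebyshev's inequality gives $\Gamma\ge\lambda\tau/72$ with conditional probability at least $1-(72/\lambda)^2\ge1/2$. Therefore
$$\mathbb P[\Gamma\ge\lambda\tau/72]\ge\tfrac7{96}e^{-(\lambda+1)^2/2}\ge e^{-\lambda^2}=\delta.\qquad\square$$

## D Proof of Theorem 3

### D.1 Smoothing scalar functions

The next lemma is a form of the insertion lemma of Ilmanen (1993). Its proof by convex envelopes follows Kirchheim and Kristensen (2001) and Azagra et al. (2018).

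**Lemma 3.** Let $E$ be a Euclidean space, let $F:E\to\mathbb R$, and let $\Omega\subseteq E$ be nonempty. Suppose that for each $y\in\Omega$ there is an affine function $L_y$ with $L_y(y)=F(y)$ and
$$|F(w)-L_y(w)|\le1+\|w-y\|^2\quad\text{for all }w\in E.$$
Then there is $\tilde F:E\to\mathbb R$ with a $2$-Lipschitz gradient such that, for all $y\in\Omega$,
$$|\tilde F(y)-F(y)|\le1,\qquad\|\nabla\tilde F(y)-\nabla L_y\|\le3.$$

*Proof.* Define
$$F^+(w)=\|w\|^2+\inf_{y\in\Omega}\big[L_y(w)+1+\|w-y\|^2\big],$$
$$F^-(w)=\|w\|^2+\sup_{y\in\Omega}\big[L_y(w)-1-\|w-y\|^2\big].$$
We have $F^-\le F+\|\cdot\|^2\le F^+$, so both are finite. The function $F^-$ is a supremum of affine functions, and hence convex. The function $F^+$ is an infimum of quadratics with Hessian $4I$, so
$$F^+(w+e)+F^+(w-e)-2F^+(w)\le4\|e\|^2.$$

Let $F^\circ(w)$ be the infimum of $\sum_i\lambda_iF^+(w_i)$ over convex combinations $w=\sum_i\lambda_iw_i$. This function is convex, and $F^-\le F^\circ\le F^+$. Translating every $w_i$ by $\pm e$ shows that $F^\circ$ also satisfies the last display.

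Thus $\tilde F=F^\circ-\|\cdot\|^2$ is continuous, and its second differences lie in $[-2\|e\|^2,2\|e\|^2]$. Its mollifications have Hessians of norm at most $2$, so $\tilde F$ has a $2$-Lipschitz gradient.

The inequalities $F^-\le F^\circ\le F^+$ give $|\tilde F(w)-L_y(w)|\le1+\|w-y\|^2$. Taking $w=y$ proves the first claim. Taking $w=y\pm e$ with $\|e\|=1$ and using Taylor's theorem gives $2|\langle\nabla\tilde F(y)-\nabla L_y,e\rangle|\le4+2$. $\square$

### D.2 Decomposing increments of vector maps

For a map $f$ and points $x,x'$, write $\Delta f=f(x')-f(x)$ and $\Delta x=x'-x$.

**Lemma 4.** Let $v,u:\mathbb R^d\to\mathbb R^m$ be $1$-Lipschitz, with $\|v\|\le1$ everywhere. Let $J\ge1$ be an integer and let $\Lambda_J=4\cdot8^J$. There are $G:\mathbb R^d\to\mathbb R$ and $s:\mathbb R^d\to\mathbb R^d$ with
$$|G|\le1,\quad\mathrm{Lip}(G)\le10,\quad\|s\|\le6,\quad\mathrm{Lip}(s)\le\Lambda_J,$$
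such that for all $x,x'$,
$$\big|\langle v(x),\Delta u\rangle-\Delta G-\langle s(x),\Delta x\rangle\big|\le2^{-J^2}\|\Delta x\|+\Lambda_J\|\Delta x\|^2.\tag{9}$$

*Proof.* Let $K=2^{J+2}\ge8$.

*One step.* Suppose that $v,u$ are $1$-Lipschitz and $\|v\|\le\rho$. Set $\sigma=\rho/K$. On $\mathbb R^m\times\mathbb R^d$, take
$$F(y,w)=\frac{\langle y,u(\sigma w)\rangle}\sigma,\qquad L_{(y_0,w_0)}(y,w)=\frac{\langle y,u(\sigma w_0)\rangle}\sigma,$$
with $\Omega=\{(y_0,w_0):\|y_0\|\le1\}$. Then
$$|F-L_{(y_0,w_0)}|\le(1+\|y-y_0\|)\|w-w_0\|\le1+\|y-y_0\|^2+\|w-w_0\|^2,$$
so Lemma 3 supplies $\tilde F$.

The map $\iota(x)=(v(x)/\rho,\,x/\sigma)$ takes values in $\Omega$ and is $(\sqrt2/\sigma)$-Lipschitz. It satisfies $\rho\sigma F\circ\iota=\langle v,u\rangle$. Define
$$G_*=\langle v,u\rangle-\rho\sigma\,\tilde F\circ\iota,\qquad s_*=\rho\,(\nabla_w\tilde F)\circ\iota,\qquad v_*=\tfrac14\big(\sigma(\nabla_y\tilde F)\circ\iota-u\big).$$
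Since $\nabla L_{\iota(x)}=(u(x)/\sigma,0)$, Lemma 3 gives
$$|G_*|\le\rho\sigma,\qquad\|s_*\|\le3\rho,\qquad\|v_*\|\le\sigma,$$
$$\mathrm{Lip}(s_*)\le2\sqrt2K\le3K,\qquad\mathrm{Lip}(v_*)\le(2\sqrt2+1)/4\le1.$$

We have $\Delta\langle v,u\rangle=\langle v(x),\Delta u\rangle+\langle u(x),\Delta v\rangle+\langle\Delta v,\Delta u\rangle$. Expanding $\rho\sigma\tilde F$ at $\iota(x)$ to first order leaves a remainder of at most $\rho\sigma\|\Delta\iota\|^2\le2K\|\Delta x\|^2$. Together these give
$$\langle v(x),\Delta u\rangle=\Delta G_*+\langle s_*(x),\Delta x\rangle+4\langle v_*(x),\Delta v\rangle+R,\qquad|R|\le3K\|\Delta x\|^2.\tag{10}$$
In particular, $|\Delta G_*|\le(4\rho+4\sigma)\|\Delta x\|+3K\|\Delta x\|^2$. Subdividing the segment from $x$ to $x'$ shows that $\mathrm{Lip}(G_*)\le5\rho$.

*Iteration.* The pair $(v_*,v)$ satisfies the same hypotheses with $\rho/K$ in place of $\rho$. Apply (10) successively with $\rho=K^{-j}$ for $j=0,\dots,J-1$, obtaining $G_j$ and $s_j$. Put $G=\sum_j4^jG_j$ and $s=\sum_j4^js_j$.

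The bounds on $|G|$, $\mathrm{Lip}(G)$, and $\|s\|$ follow from $\sum_j(4/K)^j\le2$. Both $\mathrm{Lip}(s)$ and the coefficient of the total quadratic error are at most $3K\sum_j4^j\le K4^J=\Lambda_J$. The inner product left after step $J-1$ contributes at most $(4/K)^J\|\Delta x\|=2^{-J^2}\|\Delta x\|$. $\square$

### D.3 A weighted bound for vector features

In this subsection and the next two, we work in the setting of (3), with $\mathcal H=\mathbb R^d$ and $\gamma\le1/2$. Call a family of maps $u_z:\mathbb R^d\to\mathbb R^m$ *admissible* if each is $1$-Lipschitz and has norm at most $1$. The dimension $m$ is arbitrary.

Let $\omega=\omega(S,h)$ be bounded above and bounded away from zero, with $\mathbb E\omega=1$. Define
$$\|Y\|_\omega^2=\mathbb E\big[\omega\|Y\|^2\big],\qquad\chi=\Big\|\frac{\omega'}\omega-1\Big\|_\omega,\qquad g=\sup_{u\text{ admissible}}\Big\|\int u_z(h)\,\nu(dz)\Big\|_\omega\le2.$$
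The bound $g$ also applies to admissible families that depend on $\zeta$, because $\zeta$ is independent of $(S,h)$.

**Lemma 5.** If $\|D\|_\omega\le\gamma$, then $g\le C_0(\Lambda\gamma+n^{-1/2}+\chi)$ for a universal constant $C_0\ge1$.

*Proof.* For a family $\eta_{ab}(x,x')$ indexed by pairs of sample points, define
$$T_1(\eta)=\mathbb E\Big[\omega\int\eta_{\zeta b}(h,h')\,\nu(db)\Big],\qquad T_2(\eta)=\mathbb E\Big[\omega\int\eta_{a\zeta}(h,h')\,\nu(da)\Big].$$

*Increments of scalar kernels.* Let $G_{ab}:\mathbb R^d\to\mathbb R$ satisfy $|G_{ab}|\le1$ and $\mathrm{Lip}(G_{ab})\le10$. Put $Q(G)=\mathbb E[\omega\iint G_{ab}(h)\,\nu(da)\nu(db)]$. We claim that for $j=1,2$,
$$|Q(G)-T_j(\Delta G)|\le\varepsilon:=\frac2n+\chi\Big(10g+20\gamma+\frac2n\Big).\tag{11}$$

Let $Y=\int G_{\zeta b}(h)\nu(db)$ and $Y'=\int G_{\zeta b}(h')\nu'(db)$. Applying (4) in the variable $a$ gives
$$Q(G)=\mathbb E[\omega'Y'-\omega Y]=\mathbb E[\omega(Y'-Y)]+\mathbb E[(\omega'-\omega)Y'].$$
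Since $|\nu'-\nu|$ has mass at most $2/n$, the first term is within $2/n$ of $T_1(\Delta G)$.

The second term has absolute value at most $\chi\|Y'\|_\omega$. Here $|Y'|\le|Y|+20D+2/n$ and $\|Y\|_\omega\le10g$. This proves (11) for $j=1$. Applying (4) in the variable $b$ proves it for $j=2$.

*Expanding the squared gap.* Fix an admissible $u$ and set
$$U=\int u_z(h)\nu(dz),\qquad M_{ab}=\langle u_a,u_b\rangle,\qquad\eta_{ab}(x,x')=\langle u_a(x),\Delta u_b\rangle.$$
Then $Q(M)=\|U\|_\omega^2$ and $\Delta M_{ab}=\eta_{ab}+\eta_{ba}+\langle\Delta u_a,\Delta u_b\rangle$. Since $|M_{ab}|\le1$ and $\mathrm{Lip}(M_{ab})\le2$, (11) yields
$$\|U\|_\omega^2\le T_1(\eta)+T_2(\eta)+2\gamma^2+\varepsilon.\tag{12}$$
One of these terms can be bounded directly:
$$|T_2(\eta)|=\big|\mathbb E\big[\omega\langle U,u_\zeta(h')-u_\zeta(h)\rangle\big]\big|\le\gamma g.\tag{13}$$

*Comparing the two terms.* Take $J=\lceil\sqrt{\log_2(1/\gamma)}\rceil$. Then $2^{-J^2}\le\gamma$ and $\Lambda_J\le32\Lambda$. Apply Lemma 4 to each of the finitely many pairs $(u_a,u_b)$, obtaining $G_{ab}$ and $s_{ab}$. We bound the contribution of each part to $|T_1(\eta)-T_2(\eta)|$.

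By (11), the part $\Delta G$ contributes at most $2\varepsilon$.

The family $s_{\zeta b}/\Lambda_J$, indexed by $b$, is admissible. Hence
$$\Big|\mathbb E\Big[\omega\Big\langle\int s_{\zeta b}(h)\nu(db),\,h'-h\Big\rangle\Big]\Big|\le\Lambda_Jg\gamma.$$
The same bound holds with the indices exchanged.

The error in (9) contributes at most $2\,\mathbb E[\omega(\gamma D+\Lambda_JD^2)]\le2(1+\Lambda_J)\gamma^2$ to each $T_j$. Therefore
$$|T_1(\eta)-T_2(\eta)|\le2\varepsilon+2\Lambda_J\gamma g+4(1+\Lambda_J)\gamma^2.\tag{14}$$

*Combining the estimates.* Insert (13) and (14) into (12), and take the supremum over $u$:
$$g^2\le2(1+\Lambda_J)\gamma g+(6+4\Lambda_J)\gamma^2+3\varepsilon\le C(\Lambda\gamma+\chi)g+C\big(\Lambda\gamma^2+\chi^2+1/n\big).$$
Since $g$ is finite, solving this quadratic inequality proves the lemma. $\square$

Take $\omega=1$ and $u_z=\ell(\cdot,z)$. When $p=2$, this gives
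$$\|\Gamma\|_{L_2}\le C_0(\Lambda\gamma+n^{-1/2}).\tag{15}$$

### D.4 Higher moments for smooth losses

Now let $p=\infty$. Suppose that $|f_z|\le1$, $\|\nabla f_z\|\le1$, and $\mathrm{Lip}(\nabla f_z)\le1$. Both $f$ and $\nabla f$ are then admissible. Put $\Phi=\int f_z(h)\nu(dz)$ and $V=\int\nabla f_z(h)\nu(dz)$. Taylor's theorem gives
$$|\Phi'-\Phi|\le\gamma\|V\|+\gamma^2+2/n\le3(\gamma+1/n).$$

Let $c_0=1/(4C_0)$. For $|t|\le c_0/(\gamma+1/n)$, use the weight $\omega=e^{t\Phi}/\mathbb Ee^{t\Phi}$. Since $|e^x-1|\le2|x|$ for $|x|\le1$,
$$\chi\le2|t|(\gamma g+\gamma^2+2/n)\le\frac g{2C_0}+\gamma+\frac{4|t|}n.$$
Substitute this into Lemma 5 and absorb $g/2$. We obtain $g\le C(\Lambda\gamma+n^{-1/2}+|t|/n)$.

The derivative of $\log\mathbb Ee^{t\Phi}$ is $\mathbb E[\omega\Phi]$, whose absolute value is at most $g$. Integrating gives
$$\log\mathbb Ee^{t\Phi}\le|t|a_t,\qquad a_t=C\big(\Lambda\gamma+n^{-1/2}+|t|/n\big).$$
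For $t>0$, it follows that $\mathbb Ee^{t(|\Phi|-a_t)}\le2$. The inequality $x_+^q\le(q/(et))^qe^{tx}$ then gives $\|\Phi\|_{L_q}\le a_t+q/t$ for $q\ge1$.

Choose $t=\min\{c_0/(\gamma+1/n),\sqrt{qn}\}$. For $q\le n$, we get
$$\|\Phi\|_{L_q}\le C\big((\Lambda+q)\gamma+\sqrt{q/n}\big).\tag{16}$$
For $q>n$, (16) holds because $|\Phi|\le2$.

### D.5 Removing smoothness

Let $\sigma_j=2^{-j}$, and let $j_*\ge0$ be the largest integer with $\sigma_{j_*}\ge2\gamma$. For $0\le j\le j_*$, apply Lemma 3 to $w\mapsto\ell(\sigma_jw,z)/\sigma_j$, with $\Omega=\mathbb R^d$ and constant functions $L_y$. After rescaling, this gives $\ell_j$ with
$$|\ell_j-\ell|\le\sigma_j,\qquad\|\nabla\ell_j\|\le3,\qquad\mathrm{Lip}(\nabla\ell_j)\le2/\sigma_j.$$

Set $\ell_{-1}=0$. The functions $f_z(w)=(\ell_j-\ell_{j-1})(\sigma_jw,z)/(6\sigma_j)$ meet the hypotheses of Section D.4. The algorithm that outputs $h/\sigma_j$ has stability $\gamma/\sigma_j\in[\gamma,1/2]$. Since $\Lambda$ decreases as the stability parameter increases, (16) gives
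$$\Big\|\int(\ell_j-\ell_{j-1})(h,z)\,\nu(dz)\Big\|_{L_q}\le C\big((\Lambda+q)\gamma+\sigma_j\sqrt{q/n}\big).$$

There are at most $\log_2(1/\gamma)$ levels. The remainder $\ell-\ell_{j_*}$ contributes at most $2\sigma_{j_*}\le8\gamma$. Summing gives
$$\|\Gamma\|_{L_q}\le C\gamma\log(1/\gamma)(\Lambda+q)+C\sqrt{q/n}.\tag{17}$$

### D.6 Returning to the trajectory

If $2k\gamma>1/2$, the theorem follows from $|\Gamma|\le1$. Otherwise apply Lemma 1 to (15) and (17). Replacing $\gamma$ by $2k\gamma$ decreases both $\Lambda$ and $\log(1/\gamma)$.

Part (a) follows from (15). Part (b) follows from (17) by Markov's inequality with $q=\log(1/\delta)$. For a smooth loss, use (16) in place of (17). $\square$

## E Proof of Theorem 4

The stationary solution is $x_t=\sum_{j\ge0}\Theta^j\Psi\xi_{t-j}$. Define
$$\tilde Z_t=\Big(\sum_{j=0}^{k-2}\Theta^j\Psi\xi_{t-1-j},\ \sum_{j=0}^{k-1}\Theta^j\Psi\xi_{t-j}\Big).$$
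The sample $\tilde S$ has the form (1), and
$$\mathbb E\|Z_t-\tilde Z_t\|\le\varepsilon_k:=\frac{2\sigma L\alpha^{k-1}}{1-\alpha}.$$

Given the noise, couple $h\sim A(S)$ and $\tilde h\sim A(\tilde S)$ optimally for the cost $\min\{1,\mathrm{dist}\}$. For a bounded continuous cost, optimal couplings can be selected measurably in their marginals (Villani, 2009, Corollary 5.22). Assumption 2(c) gives $\mathbb E\min\{1,\mathrm{dist}(h,\tilde h)\}\le Bn\varepsilon_k$.

Let $\tilde\Gamma$ be the gap of $\tilde h$ for the truncated process. Changing the hypothesis alters each of the two terms in (2) by at most $\min\{1,\mathrm{dist}(h,\tilde h)\}$. Changing the data and their law alters each by at most $B\varepsilon_k$ in expectation. By the choice of $k$,
$$\mathbb E|\Gamma-\tilde\Gamma|\le2Bn\varepsilon_k+2B\varepsilon_k\le4Bn\varepsilon_k\le\delta/n.$$
So $|\Gamma-\tilde\Gamma|\le1/n$ with probability at least $1-\delta$. Apply Theorem 1 or Theorem 3 to $\tilde\Gamma$ and take a union bound. $\square$
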